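# Faster Separation of Stronger Cutting Planes for RLT Relaxations of Mixed 0-1 Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djeumou Fomeni, Kaparis and Letchford obtained cutting planes for low-level RLT relaxations by weakening polynomial inequalities of a higher, fixed degree $k$. With $n$ variables and $O(n)$ constraints, their separation algorithm takes $O(n^{2k})$ arithmetic operations. We define a larger family of cuts, which can be strictly stronger. At any point where the estimators used in the weakening are consistent, this family can be separated to within an additive error $\epsilon$ with $O(n^{1.79k+0.43})$ real arithmetic operations, times a factor polylogarithmic in $1/\epsilon$ and the magnitude of the data. We also give a smaller polynomial speed-up for exact separation of the original family, and an exact algorithm for the $(s,t)$ inequalities that is subcubic per constraint.

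**Keywords:** polynomial optimisation, cutting planes, separation, reformulation-linearization technique.

## 1 Introduction

The *Reformulation-Linearization Technique* (RLT) of Sherali and Adams [18] multiplies constraints together and replaces the resulting monomials with new variables. Products of high degree give strong relaxations, but they need many variables. Djeumou Fomeni, Kaparis and Letchford [9] proposed to weaken products of degree $k$ to inequalities of a lower degree $d$. We call the results *basic cuts*. Their main algorithmic theorem states that, for fixed $d$ and $k$, basic cuts can be separated in $O(n^k(n+m)^k)$ time, where there are $n$ variables and $m$ constraints.

That algorithm examines every monomial of every product. A closer count shows that this takes $O(n^km^k)$ time, and we use this smaller figure as our benchmark. We improve on it in three ways, with $\omega$ denoting a matrix multiplication exponent.

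Our main result (Theorem 1) concerns *aggregated cuts*. These include the basic cuts, and can be strictly stronger. At any point satisfying a simple consistency condition, an aggregated cut whose violation is within $\epsilon$ of the maximum can be found in

$$O\!\left(\frac{n^km^k}{g^{k/2-1}}\,\log^3\frac{nmQ}{\epsilon}\right)\ \text{time},\qquad g=\min\{m,\lfloor n^{1/\omega}\rfloor\},$$

where $Q$ bounds the magnitude of the data. For $m=O(n)$, the exponent of $n$ falls from $2k$ to less than $1.79k+0.43$. For rational data, we can either find a violated valid inequality or certify that no basic cut is violated, whether or not the point is consistent.

Second, a most violated basic cut can be found exactly, at any point, in $O(n^km^k/\min\{m,n\}^{(3-\omega)/(k+1)})$ time (Theorem 2).

Third, for the $(s,t)$ inequalities, which are the main special case in [9], we reduce the time from $O(mn|B|^2)$ to $O(mn|B|^{1.814})$, where $B$ is the set of binary variables (Theorem 3). We also show that their strengthened versions are redundant once the first-level RLT, triangle and unstrengthened $(s,t)$ inequalities hold (Theorem 4).

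Section 2 reviews earlier work, and Section 3 defines the aggregated cuts. Section 4 proves the main result. Section 5 deals with exact separation, and Section 6 contains some closing remarks.

Throughout, $k>d\ge2$ are fixed, and all algorithms are deterministic. *Time* means the number of arithmetic operations and comparisons on real numbers. In Section 4, square roots are also permitted.

## 2 Literature Review

We recall the basic cuts in Subsection 2.1, and the algorithmic tools that we need in Subsection 2.2.

### 2.1 Cutting planes for RLT relaxations

Let $N=\{1,\dots,n\}$. The feasible region is defined by $x\in[0,1]^n$, $x_i\in\{0,1\}$ for $i\in B$, and $p^j(x)\ge0$ for $j=1,\dots,m$. Here $m\ge1$, and $p^j$ is a polynomial of degree $d_j\ge1$. For disjoint $S,T\subseteq N$, let $J(S,T)=\prod_{i\in S}x_i\prod_{i\in T}(1-x_i)$.

We always *reduce* monomials, using $x_i^2=x_i$ for $i\in B$. The relaxation has a variable $y_\mu$ for each reduced monomial $\mu$ of degree at most $d$, with $y_\mu=1$ for the constant monomial. As in [9], each reduced monomial of degree between $d+1$ and $k$ comes with non-empty lists of over- and under-estimators of degree at most $d$. The lists have constant size, and their coefficients come from a fixed finite set of rationals.

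To *weaken* an inequality $\sum_\mu c_\mu\mu\ge0$, one replaces each $\mu$ of degree above $d$ with an over-estimator if $c_\mu>0$, or an under-estimator if $c_\mu<0$, and then linearises. The basic cuts are the weakenings of

$$J(S,T)\prod_{j\in M'}p^j(x)\ge0,\qquad |S|+|T|+\sum_{j\in M'}d_j=k. \tag{1}$$

They are separated in Theorem 8 of [9]. (We follow the numbering of the December 2013 preprint.) Theorems 9 and 10 there treat the $(s,t)$ inequalities and their strengthened versions. Related work includes a cut-and-branch algorithm for the quadratic knapsack problem [10], and practical separation routines for RLT cuts with bilinear terms [4]. We know of no improvement to the worst-case bounds of [9].

Aggregating constraints in order to project out product variables is a known device; see Saxena, Bonami and Lee [17]. So is the idea of separating a superclass of a given family; see, e.g., Letchford [13]. Our contribution is to show that aggregation can make separation *faster*.

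### 2.2 Algorithmic tools

Fix a constant $\omega\in(2,5/2]$ such that $a\times a$ matrices can be multiplied in $O(a^\omega)$ time. A matrix product whose three dimensions $a_1,a_2,a_3$ are all at least $a$ then takes $O(a_1a_2a_3/a^{3-\omega})$ time. Our numerical exponents use $\omega=2.372$, which is admissible by [1]. A recent preprint [15] would allow any $\omega>9/4$, but we do not rely on it.

Lee and Sidford [12] showed that linear programs can be solved with a number of iterations roughly proportional to the square root of the rank. Their barrier can be written as an optimisation over ellipsoids with a log-determinant term; see also Song and Zhang [19]. We need a version that accesses the data only through four maps. We prove one in Subsection 4.1, and claim no novelty for its iteration bound. Our potential is modelled on the one used in Gaussian variational inference [5]. Subsection 4.2 extends an array technique of Currie, Durban and Eilers [8] for Kronecker products.

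Section 5 uses Matoušek's method for dominance products [14], with the trade-off of Alon, Yuster and Zwick [2]. It also combines geometric partitions with matrix multiplication, as in Chan [6]. For this we need the following result of Chazelle [7].

*Given $a$ hyperplanes in $\mathbb R^k$ and $1\le h\le a$, one can partition $\mathbb R^k$, in $O(ah^{k-1})$ time, into $O(h^k)$ possibly unbounded simplices, so that the interior of each is met by at most $a/h$ of the hyperplanes.*

Degenerate arrangements are handled by the usual symbolic perturbation.

## 3 The Aggregated Cuts

### 3.1 The slack of a polynomial

Let $y^*$ be the point to be separated. The *slack* of a cut is the value of its left-hand side at $y^*$, so a cut is violated when its slack is negative.

For a monomial $\mu$ of degree above $d$, let $u_\mu$ be the smallest value at $y^*$ of a linearised over-estimator, and let $l_\mu$ be the largest value of a linearised under-estimator. For the other monomials, let $l_\mu=u_\mu=y^*_\mu$. Put $\mathrm{mid}_\mu=(u_\mu+l_\mu)/2$ and $\mathrm{rad}_\mu=(u_\mu-l_\mu)/2$. The smallest slack of a weakening of $P=\sum_\mu c_\mu\mu\ge0$ is then

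$$\mathrm{sl}(P)=\sum_\mu\big(\mathrm{mid}_\mu\,c_\mu+\mathrm{rad}_\mu\,|c_\mu|\big). \tag{2}$$

We call $y^*$ *consistent* if $l_\mu\le u_\mu$ for all $\mu$. This can be tested in $O(n^k)$ time. If the test fails, then the difference between an over-estimator and an under-estimator yields a violated valid inequality.

### 3.2 Blocks and aggregation

Let $g=\min\{m,\lfloor n^{1/\omega}\rfloor\}$. For each degree up to $k$, split the constraints of that degree into *bundles* of $g$ constraints, filling the last bundle with repetitions if necessary. There are $O(m/g)$ bundles.

A *block* consists of disjoint sets $S,T\subseteq N$ and bundles $M_1,\dots,M_r$, not necessarily distinct, whose degrees sum to $D=k-|S|-|T|$. It has $G=g^r$ *products*

$$P_{\mathbf j}=J(S,T)\,p^{j_1}\cdots p^{j_r}\qquad(j_1\in M_1,\dots,j_r\in M_r).$$

An *aggregated cut* is a weakening of $\sum_{\mathbf j}\lambda_{\mathbf j}P_{\mathbf j}\ge0$, where the sum is over one block, $\lambda\ge0$ and $\mathbf 1^T\lambda=1$.

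Aggregated cuts are valid. Every product (1) belongs to some block, so every basic cut is an aggregated cut. The following example shows that aggregated cuts of degree 3 can achieve more than the basic cuts of all degrees together.

**Example 1:** Let $n=6$, $B=N$ and $d=2$, with constraints

$$p^1=1-x_1-x_2+x_3,\qquad p^2=2-x_1-x_2-x_3.$$

Then $g=2$, and the two constraints form a bundle. Consider the eight 0-1 points with $x_4=x_5=x_6=0$. The four with an even number of ones and the four with an odd number have the same first and second moments. Let $y^*$ be this common vector of moments. It is consistent, and $y^*_{12}=1/4$.

On the even points, $p^2$ vanishes except at the origin, where both constraints are positive. So any product containing $p^2$ is non-negative on the even points. Any other product is non-negative on the odd points, because $p^1$ is. Weakening can only increase the value at a 0-1 point. Hence $y^*$ satisfies every basic cut, for every $k$ and every choice of estimators.

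On the other hand, $x_1x_2(p^1+p^2)/2$ reduces to $-x_1x_2/2$. Thus $y_{12}\le0$ is an aggregated cut with $k=3$, and it is violated. □

## 4 Separation for the Aggregated Cuts

By (2), finding the best cut in a block amounts to minimising a sum of absolute values in $G$ variables. Writing this problem down would cost as much as testing the $G$ products one by one. We solve it in about $\sqrt G$ iterations, without writing it down.

### 4.1 Minimising a sum of absolute values

For vectors $a_i\in\mathbb R^G$, the *four maps* are

$$\lambda\mapsto(a_i^T\lambda)_i,\qquad X\mapsto(a_i^TXa_i)_i,\qquad z\mapsto\sum_iz_ia_i,\qquad w\mapsto\sum_iw_ia_ia_i^T.$$

Unmarked norms are Euclidean for vectors and Frobenius for matrices.

**Lemma 1** *Let $f_0(\lambda)=\sum_{i=1}^V|a_i^T\lambda-\beta_i|$. Let $U\ge2$ be a known upper bound on $\sum_i(\|a_i\|_1+|\beta_i|)$, and let $0<\epsilon\le1$. If each of the four maps takes at most $\tau$ time, then $f_0$ can be minimised over $[0,1]^G$ to within $\epsilon$ in time*

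$$O\big(\sqrt G\,q^2(\tau+G^\omega+q(V+G))\big),\qquad q=O(\log(GU/\epsilon)).$$

**Proof.** Let $q$ be the smallest positive odd integer with $2^{q/2}\ge10^6qUG^2/\epsilon$. Put $K=10^4qU$ and

$$f(\lambda)=f_0(\lambda)+K\sum_{j=1}^G\big(|\lambda_j|+|\lambda_j-1|\big).$$

The penalty is constant on the cube, and moving each coordinate to the nearest point of $[0,1]$ does not increase $f$. So it suffices to minimise $f$ over $\mathbb R^G$.

Discard the terms with $a_i=0$, which the second map identifies. Write $f=\sum_i|r_i|$ with $r_i=a_i^T\lambda-\beta_i$, now including the penalty terms. The minimum $f^*$ is at most $2KG$.

*Smoothing.* Define

$$\psi(\rho)=\kappa(1+\rho^2)^{-q/2},\qquad \chi(\rho)=\kappa q\int_0^\rho(1+s^2)^{-q/2-1}\,ds,\qquad h=\psi+\rho\chi,$$

where $\kappa$ is chosen so that $\chi(\infty)=1$. A substitution gives

$$\chi(\rho)=\kappa q\int_0^{\rho/\sqrt{1+\rho^2}}(1-s^2)^{(q-1)/2}\,ds.$$

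Hence $1/q\le\kappa\le1$, and $\chi$ can be evaluated in $O(q)$ time. Also $h'=\chi$ and $h''=q\psi/(1+\rho^2)$.

We have $1-|\chi(\rho)|=\kappa q\int_{|\rho|}^\infty(1+s^2)^{-q/2-1}ds$. Multiplying the integrand by $s/\sqrt{1+s^2}\le1$ gives the first inequality below. Multiplying it by $s/|\rho|\ge1$ gives $|\rho|(1-|\chi|)\le\psi$, and hence the second. The third holds because $\psi\le1$ and $|\chi|\le1$.

$$1-|\chi(\rho)|\ge\frac{\psi(\rho)}{2(1+\rho^2)},\qquad |\rho|\le h(\rho)\le|\rho|+1. \tag{3}$$

*States.* A *state* consists of a vector $\lambda$, a non-singular $G\times G$ matrix $R$ and a number $\theta>0$. It determines

$$b_i=R^Ta_i,\qquad\sigma_i=\|b_i\|,\qquad\rho_i=r_i/\sigma_i,\qquad w_i=\theta\,\psi(\rho_i)/\sigma_i,$$

$$F(\lambda,R)=\sum_i\sigma_ih(\rho_i),\qquad\gamma=\theta\sum_i\chi(\rho_i)b_i,\qquad H=\sum_iw_ib_ib_i^T.$$

By (3), $F\ge f(\lambda)$. The *residual* of the state is $\|(\gamma,H-I)\|$. We call the state *good* if its residual is at most $\delta=1/400$ and $\theta F\le2^{q/2}/4$.

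*Step 1: good states are nearly optimal.* In a good state, $\frac34I\preceq H\preceq\frac32I$. The terms with $|\rho_i|>1$ contribute at most $\sum_i\theta|r_i|2^{-q/2}\le1/4$ to the trace of $H$. Therefore

$$H_1:=\sum_i\frac{w_i}{1+\rho_i^2}\,b_ib_i^T\ \succeq\ \tfrac12\big(H-\tfrac14I\big)\ \succeq\ \tfrac14I. \tag{4}$$

Put $\xi=H_1^{-1}\gamma$, so that $\|\xi\|\le1/2$, and let

$$z_i=\chi(\rho_i)-\frac{\psi(\rho_i)}{1+\rho_i^2}\cdot\frac{b_i^T\xi}{\sigma_i}.$$

By (3), $|z_i|\le1$. Also $\theta\sum_iz_ib_i=\gamma-H_1\xi=0$. Thus $\sum_iz_ir_i$ does not depend on the point at which the $r_i$ are evaluated, and it is at most $f^*$. It follows that

$$\theta(F-f^*)\le\theta\sum_i\psi(\rho_i)\Big(\sigma_i+\frac{\rho_i\,b_i^T\xi}{1+\rho_i^2}\Big)\le\tfrac54\operatorname{tr}H\le2G. \tag{5}$$

*Step 2: a well-conditioned potential.* Fix a good state. For a vector $v$ and a symmetric matrix $\Delta$, write $Z=I+\Delta$ and define

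$$\Phi(v,\Delta)=\theta F(\lambda+Rv,\,RZ)-\log\det Z.$$

The gradient of $\Phi$ at zero is $(\gamma,H-I)$. We claim that, whenever $\|(v,\Delta)\|\le1/(100q)$, the eigenvalues of its Hessian lie between $1/200$ and $5q$.

Let hats denote values in the state $(\lambda+Rv,RZ,\theta)$. Thus $\hat r_i=r_i+b_i^Tv$ and $\hat\sigma_i=\|Zb_i\|$. The second derivative of $\Phi$ in the direction $(e,E)$ is

$$\sum_i\hat w_i\left[\frac{q\,(b_i^Te-\hat\rho_i\dot\sigma_i)^2}{1+\hat\rho_i^2}+\|Eb_i\|^2-\dot\sigma_i^2\right]+\operatorname{tr}(Z^{-1}EZ^{-1}E), \tag{6}$$

where $\dot\sigma_i=(Zb_i)^TEb_i/\hat\sigma_i$. Note that $|\dot\sigma_i|\le\|Eb_i\|$, and that the trace lies between $\frac12\|E\|^2$ and $2\|E\|^2$.

Both $\sigma_i$ and $(r_i^2+\sigma_i^2)^{1/2}$ change by a relative amount of at most $1/(100q)$. Since

$$w_i=\theta\kappa\,\sigma_i^{q-1}(r_i^2+\sigma_i^2)^{-q/2},$$

both $w_i$ and $w_i/(1+\rho_i^2)$ change by a factor of at most 2. Together with (4), this gives

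$$\sum_i\hat w_ib_ib_i^T\preceq3I,\qquad\sum_i\frac{\hat w_i}{1+\hat\rho_i^2}\,b_ib_i^T\succeq\tfrac18I.$$

In particular, $\sum_i\hat w_i\|Eb_i\|^2\le3\|E\|^2$.

By the Cauchy–Schwarz inequality, the bracket in (6) is at most $q((b_i^Te)^2+\|Eb_i\|^2)$. This gives the upper bound $5q$. For the lower bound, replace $q$ with $1/12$ and use $(a-b)^2\ge a^2/2-b^2$. The bracket is then at least

$$\frac{(b_i^Te)^2}{24(1+\hat\rho_i^2)}-\frac{\|Eb_i\|^2}{12}.$$

So (6) is at least $\|e\|^2/192+\|E\|^2/4$, and the claim follows.

*Step 3: an iteration.* Suppose that the state is good and $\theta<2G/\epsilon$. Take the gradient step $(v,\Delta)=-(\gamma,H-I)/(5q)$, which has norm at most $1/(2000q)$. By Step 2,

$$\Phi(v,\Delta)\le\Phi(0,0),\qquad\|\nabla\Phi(v,\Delta)\|\le\Big(1-\frac1{1000q}\Big)\delta.$$

Move to the state $(\lambda+Rv,RZ,\theta)$. Direct differentiation gives

$$\nabla\Phi(v,\Delta)=\Big(Z^{-1}\hat\gamma,\ \tfrac12\big(Z^{-1}(\hat H-I)+(\hat H-I)Z^{-1}\big)\Big).$$

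In an eigenbasis of $Z$, each entry of $(\hat\gamma,\hat H-I)$ has here been multiplied by at least $1/(1+\|\Delta\|)$. The new residual is therefore at most

$$\Big(1+\frac1{2000q}\Big)\Big(1-\frac1{1000q}\Big)\delta\le\Big(1-\frac1{2000q}\Big)\delta.$$

Now multiply $\theta$ by $1+\eta$, where $\eta=\delta/(4000q\sqrt G)$. This adds at most $\eta\|(\hat\gamma,\hat H)\|\le2\eta\sqrt G$ to the residual, which therefore remains at most $\delta$.

Since $\Phi$ did not increase, $\theta\hat F\le\theta F+\log\det Z\le\theta F+G$. By (5),

$$(1+\eta)\theta\hat F\le2(\theta f^*+3G)\le14KG^2/\epsilon\le2^{q/2}/4.$$

So the new state is good.

*Step 4: starting and stopping.* Start with $\lambda=\frac12\mathbf1$, $R=\frac q2I$ and $\theta=1/(Kq\,\psi(1/q))$. As $1/(2q)\le\psi(1/q)\le1$, we have $1/(Kq)\le\theta\le2/K$.

The penalty terms have $\rho_i=\pm1/q$, and they contribute exactly $0$ to $\gamma$ and $I$ to $H$. The other terms contribute at most $\theta qU/2\le10^{-4}$ in norm to each. By (3), $\theta F\le5qG$. Hence the initial state is good.

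After $O(q/\eta)=O(q^2\sqrt G)$ iterations, we have $\theta\ge2G/\epsilon$. Then (5) gives $f(\lambda)\le f^*+\epsilon$. An iteration uses the four maps (the second with $X=RR^T$), a constant number of $G\times G$ matrix products, and $O(q)$ operations per term. □

### 4.2 Evaluating the four maps for a block

Fix a block with $r\ge1$. Its products involve $O(n^D)$ monomials. For each such $\mu$, let $c_\mu\in\mathbb R^G$ be the vector of coefficients of $\mu$ in the products $P_{\mathbf j}$.

**Lemma 2** *The four maps for the vectors $c_\mu$ can be evaluated in $O(g^{\omega-1}n^D)$ time. If $r=k$, they can be evaluated in $O(gn^D)$ time.*

**Proof.** We start with $w\mapsto\sum_\mu w_\mu c_\mu c_\mu^T$. Let $i_1<\dots<i_v$ index the variables of $\mu$ that lie outside $S\cup T$.

A contribution to $c_\mu$ arises by choosing one monomial from $J(S,T)$ and one from each of the $r$ constraints. Such a choice is determined by $i_1,\dots,i_v$ and a *pattern*. The pattern records the exponents, in each chosen monomial, of $x_{i_1},\dots,x_{i_v}$ and of the variables in $S\cup T$. There are $O(1)$ patterns.

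The required matrix is thus a sum, over $O(1)$ pairs of patterns, of constant multiples of arrays whose $(\mathbf j,\mathbf j')$ entry is

$$\sum_{i_1,\dots,i_v\in N}\Omega(i_1,\dots,i_v)\prod_{a=1}^rL_a\prod_{a=1}^rL'_a. \tag{7}$$

The *left factor* $L_a$ is a coefficient of $p^{j_a}$. It depends only on $j_a$ and on those indices that the first pattern places in the $a$th monomial. The *right factor* $L'_a$ is defined likewise, using $j'_a$ and the second pattern. The entry of $\Omega$ is $w_\mu$ if the indices are increasing, lie outside $S\cup T$, and give the same reduced monomial $\mu$ under both patterns. Otherwise it is zero.

We evaluate (7) by summing out $i_1,\dots,i_v$ in turn. At step $s$, we multiply in the unused factors that involve $i_s$.

Each index occurs in some left factor, and there are at most $D$ such occurrences in total. So at most $e:=D-v+s$ left factors involve any of $i_1,\dots,i_s$. The same holds on the right. Performed directly, step $s$ therefore takes time

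$$O(n^{v-s+1}g^{2e})=O\big(n^Dg^{2e}/n^{e-1}\big).$$

Since $g^2\le g^\omega\le n$, this is $O(g^2n^D)$ when $e=1$, and $O(g^{4-\omega}n^D)$ when $e\ge2$.

Suppose that the step uses no new factor on one of the two sides. That side then has at most $e-1$ used factors. This saves a factor of $g$, and the time is $O(gn^D)$.

Otherwise, fix all indices except $i_s$ and the new components of $\mathbf j$ and $\mathbf j'$. The step takes the form $z\mapsto L\operatorname{diag}(z)L'^T$, which is a matrix product with all three dimensions at least $g$. Fast multiplication saves a factor of $g^{3-\omega}$. The time becomes $O(g^{\omega-1}n^D)$ when $e=1$, and $O(gn^D)$ when $e\ge2$.

Now let $r=k$, so that all the constraints in the block are linear. The case $e=1$ occurs only when $v=k$ and $s=1$. The two new factors then involve no summation index other than $i_1$. So the whole step is the product of a $g^2\times n$ matrix and an $n\times n^{k-1}$ matrix. This takes $O(g^{2\omega-4}n^k)$ time, and $2\omega-4\le1$.

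Finally, the factors that involve no summation index are multiplied in. This takes $O(G^2)=O(n^D)$ time.

The map $z\mapsto\sum_\mu z_\mu c_\mu$ is evaluated in the same way, with left factors only. Each step then takes $O(gn^D)$ time directly.

The other two maps are the transposes of these two, and we evaluate them by running the transposed steps in reverse order. The cost is unchanged. In particular, the transpose of $z\mapsto L\operatorname{diag}(z)L'^T$ is $X\mapsto\operatorname{diag}(L^TXL')$, which needs one matrix product with the same three dimensions. □

### 4.3 The main theorem

**Theorem 1** *Let $k>d\ge2$ be fixed, let $y^*$ be consistent, and let $0<\epsilon\le1$. Suppose that the coefficients of the constraints and the coordinates of $y^*$ are at most $Q$ in absolute value, where $Q\ge2$. Then an aggregated cut whose slack is within $\epsilon$ of the minimum over all aggregated cuts can be found in time*

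$$O\big(n^km^kg^{1-k/2}\log^3(nmQ/\epsilon)\big),\qquad g=\min\{m,\lfloor n^{1/\omega}\rfloor\}.$$

**Proof.** The blocks with $r=0$ take $O(n^k)$ time in total. So fix a block with $r\ge1$, and compute $\bar c=\sum_\mu\mathrm{mid}_\mu c_\mu$ using Lemma 2. By (2) and consistency, we must minimise

$$\varphi(\lambda)=\bar c^T\lambda+\sum_\mu|\mathrm{rad}_\mu\,c_\mu^T\lambda|$$

over the unit simplex. Let $A=(nmQ)^{O(1)}$ be an upper bound on $\sum_\mu(|\mathrm{mid}_\mu|+\mathrm{rad}_\mu)\|c_\mu\|_1$, and put

$$f_0(\lambda)=|\bar c^T\lambda+A|+\sum_\mu|\mathrm{rad}_\mu\,c_\mu^T\lambda|+A\,|\mathbf1^T\lambda-1|.$$

On the unit cube, $f_0(\lambda)=\varphi(\lambda)+A+A|\mathbf1^T\lambda-1|$.

Any $\lambda$ in the cube can be rescaled to a point $\lambda'$ of the simplex with $\|\lambda-\lambda'\|_1=|\mathbf1^T\lambda-1|$. (If $\lambda=0$, any point of the simplex will do.) Since $\varphi$ is $A$-Lipschitz in the 1-norm, $\varphi(\lambda')+A\le f_0(\lambda)$. Thus an $\epsilon$-minimiser of $f_0$ over the cube yields an $\epsilon$-minimiser of $\varphi$ over the simplex.

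We apply Lemma 1, with the time $\tau$ given by Lemma 2. Here $V=O(n^D)$ and $G^\omega\le n^r\le n^D$. Writing $\Lambda=\log(nmQ/\epsilon)$, the block takes $O(g^{r/2}\tau\Lambda^3)$ time.

For given $r$ and $D$, there are $O(n^{k-D}(m/g)^r)$ blocks. Those with $r=k$ therefore take $O(n^km^kg^{1-k/2}\Lambda^3)$ time in total. Those with $r<k$ take

$$O\big(n^k(m/\sqrt g)^{k-1}g^{\omega-1}\Lambda^3\big)=O\Big(n^km^kg^{1-k/2}\Lambda^3\cdot\frac{g^{\omega-3/2}}m\Big).$$

The last fraction is at most 1, because $\omega\le5/2$ and $g\le m$.

To finish, take the best block and its vector $\lambda$. Compute the coefficients $c_\mu^T\lambda$, and choose the estimators that attain (2). □

When $m=O(n)$, the exponent of $n$ is at most $2k-(k-2)/(2\omega)$, which is less than $1.79k+0.43$.

For rational data, the tolerance causes no loss relative to [9].

**Corollary 1** *Let $Q\ge2$ be an integer. Suppose that the coefficients of the constraints and the coordinates of $y^*$ are integer multiples of $1/Q$, of absolute value at most $Q$. In $O(n^km^kg^{1-k/2}\log^3(nmQ))$ time, one can either find a valid inequality violated by $y^*$, or certify that $y^*$ satisfies every basic cut.*

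**Proof.** If $y^*$ is inconsistent, Subsection 3.1 provides an inequality. Otherwise, let $C$ be a common denominator for the coefficients of the estimators. The slack of every basic cut is an integer multiple of $1/(CQ^{k+1})$. Apply Theorem 1 with $\epsilon=1/(2CQ^{k+1})$. If some basic cut is violated, then so is the cut returned. □

## 5 Exact Separation

The algorithms in this section need neither a tolerance nor consistency. Their running times do not depend on the magnitude of the data.

### 5.1 The basic cuts

**Theorem 2** *Let $k>d\ge2$ be fixed, and let $a=\min\{m,n\}$. A basic cut of minimum slack can be found in $O(n^km^k/a^{(3-\omega)/(k+1)})$ time.*

**Proof.** Consider the products (1) that have $r$ constraints of total degree $D$. There are $O(n^{k-D}m^r)$ of them, and (2) takes $O(n^D)$ time for each. So the products with $r<k$ take $O(n^km^{k-1})$ time in total. The remaining ones are products of $k$ linear constraints.

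Fix the first $k-2$ constraints, and let the last two, $j$ and $j'$, range over two lists of $a$ constraints each. All the remaining products are covered by $O(m^k/a^2)$ such choices. We compute the $a\times a$ matrix of slacks for one choice.

The coefficient of a monomial $\mu$ is an inner product $c_\mu(j,j')=\xi_j^T\zeta_{j'}$. Here $\xi_j$ lists the coefficients in $p^j$ of the variables in $\mu$, together with the constant term if $\mu$ has fewer than $k$ distinct variables. These vectors have dimension at most $k$, and each takes constant time to compute.

Apply Chazelle's theorem, with parameter $h$, to the hyperplanes orthogonal to the non-zero $\zeta_{j'}$. Assign each $\xi_j$ to a simplex that contains it, and determine the position of each simplex relative to each hyperplane. This takes $O(ah^k)$ time by brute force.

For all but $a^2/h$ pairs $(j,j')$, we have $|c_\mu(j,j')|=\pm\,\xi_j^T\zeta_{j'}$, with a known sign that depends only on $j'$ and the simplex of $j$. So the contribution of $\mu$ to (2) is the product of an $a\times O(h^k)$ matrix and an $O(h^k)\times a$ matrix, plus at most $a^2/h$ explicit corrections.

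Summing over $\mu$ gives a single matrix product with inner dimension $O(n^kh^k)$. The time for one choice is therefore

$$O\big(n^kh^ka^{\omega-1}+n^ka^2/h\big).$$

Setting $h=a^{(3-\omega)/(k+1)}$ gives the stated bound. We then expand the best product (1) and choose the estimators that attain (2). □

### 5.2 The $(s,t)$ inequalities

Now let $d=2$, $k=3$ and $n\ge3$. Fix a linear constraint $p=\beta-\alpha^Tx$ and distinct $s,t\in B$, and let $N'=N\setminus\{s,t\}$. For $i\in N'$, the eight estimators used in [9] bound $x_ix_sx_t$ between

$$l_i=\max\{0,\ y_{is}+y_{it}-x_i,\ y_{is}+y_{st}-x_s,\ y_{it}+y_{st}-x_t\}$$

and

$$u_i=\min\{y_{is},\ y_{it},\ y_{st},\ 1-x_i-x_s-x_t+y_{is}+y_{it}+y_{st}\}.$$

Let $\zeta$ stand for $\sum_{i\in N'}\alpha_ix_ix_sx_t$. Multiplying $p\ge0$ by $x_sx_t$, $(1-x_s)(1-x_t)$, $x_s(1-x_t)$ and $(1-x_s)x_t$ gives, respectively,

$$\zeta\le A_{11},\qquad\zeta\le A_{00},\qquad\zeta\ge A_{10},\qquad\zeta\ge A_{01}, \tag{8}$$

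where

$$\begin{aligned}
A_{11}&=(\beta-\alpha_s-\alpha_t)y_{st},\\
A_{00}&=\beta(1-x_s-x_t+y_{st})-\textstyle\sum_{i\in N'}\alpha_i(x_i-y_{is}-y_{it}),\\
A_{10}&=\textstyle\sum_{i\in N'}\alpha_iy_{is}-(\beta-\alpha_s)(x_s-y_{st}),\\
A_{01}&=\textstyle\sum_{i\in N'}\alpha_iy_{it}-(\beta-\alpha_t)(x_t-y_{st}).
\end{aligned}$$

The weakenings of (8) are the ordinary, reverse and mixed $(s,t)$ inequalities of [9].

Put $\zeta^-=\sum_{\alpha_i>0}\alpha_il_i+\sum_{\alpha_i<0}\alpha_iu_i$, with sums over $N'$. Define $\zeta^+$ by exchanging $l_i$ and $u_i$. The smallest slacks are then

$$A_{11}-\zeta^-,\qquad A_{00}-\zeta^-,\qquad\zeta^+-A_{10},\qquad\zeta^+-A_{01}. \tag{9}$$

We will compute these for all pairs at once, using the following lemma.

**Lemma 3** *Consider a complete tripartite graph with $b$ vertices in each part, a weight on each edge, and at each vertex a linear order of the incident edges. Call a triangle $(i,s,t)$, with its vertices listed part by part, active if $is$ precedes $it$ at $i$, $is$ precedes $st$ at $s$, and $it$ precedes $st$ at $t$. In $O(b^{4\omega/(\omega+1)})$ time, one can compute for every $(s,t)$ the sum, over the active triangles $(i,s,t)$, of the product of the three weights.*

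**Proof.** Cut each order into $h$ intervals of length $O(b/h)$. Let $\iota_v(e)$ be the number of the interval that contains edge $e$ at vertex $v$. There are $O(b^3/h)$ triangles in which, at some vertex, the two edges lie in the same interval. We enumerate these directly.

Any other triangle is active exactly when the interval numbers satisfy three strict inequalities. Write $w$ for the weights and $[\cdot]$ for indicators, and define

$$X_{(s,a),(i,c)}=w_{is}\,[\iota_s(is)<a]\,[\iota_i(is)=c],\qquad Y_{(i,c),(t,a')}=w_{it}\,[\iota_i(it)>c]\,[\iota_t(it)<a'].$$

The contribution of these triangles to $(s,t)$ is $w_{st}$ times the entry of $XY$ in row $(s,\iota_s(st))$ and column $(t,\iota_t(st))$. The total time is $O((bh)^\omega+b^3/h)$. Take $h=\lceil b^{(3-\omega)/(\omega+1)}\rceil$. □

**Theorem 3** *At any point, a most violated ordinary, mixed or reverse $(s,t)$ inequality can be found in $O(mn|B|^{(3\omega-1)/(\omega+1)})$ time. In particular, $O(mn|B|^{1.814})$ time suffices.*

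**Proof.** Fix a constraint. The quantities $A_{11},A_{00},A_{10},A_{01}$ for all pairs take $O(n|B|)$ time.

Complementing $x_i$ means replacing $x_i$, $y_{is}$ and $y_{it}$ with $1-x_i$, $x_s-y_{is}$ and $x_t-y_{it}$. This turns $l_i$ into $y_{st}-u_i$. By (9), it therefore suffices to compute sums $\sum_{i\in N'}\alpha'_il_i$ for all pairs $(s,t)$, for arbitrary given weights $\alpha'$.

Split $N$ into $O(n/|B|)$ groups of $|B|$ indices, padding with zero weights. For each group, form a tripartite graph on the group and two copies of $B$. Edges $is$ with $i=s$, and edges $it$ with $i=t$, receive weight zero.

Break ties in the definition of $l_i$ by a fixed priority among its four candidates. The candidate $y_{is}+y_{it}-x_i$ is selected according to the outcomes of three comparisons:

- $y_{is}$ against $x_i-y_{it}$, which concerns the two edges at $i$;
- $y_{is}-x_i$ against $y_{st}-x_t$, which concerns the two edges at $s$;
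- $y_{it}-x_i$ against $y_{st}-x_s$, which concerns the two edges at $t$.

Each side of each comparison depends on a single edge. Sorting at each vertex therefore gives orders under which the candidate is selected exactly when the triangle is active. Ties are put in the order that the priority requires.

The candidate times $\alpha'_i$ is a sum of three terms, each of which is a product of edge weights. So Lemma 3 gives its total contribution. The other two non-zero candidates are symmetric, and the zero candidate contributes nothing.

The time per constraint is thus $O((n/|B|)\,|B|^{4\omega/(\omega+1)})$. Once the best constraint and pair are known, the inequality is built in $O(n)$ time. □

### 5.3 The strengthened inequalities

Keep $p$, $s$ and $t$ fixed. Let $Y$ be the set of vectors $(x,(y_{is},y_{it})_{i\in N'},y_{st})$ such that $x\in[0,1]^n$, $x_s,x_t\in\{0,1\}$, $p(x)\ge0$, and each $y$ variable equals the corresponding product.

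The strengthened $(s,t)$ inequalities of [9] are derived from the four-term disjunction on $x_s$ and $x_t$, and so they are valid for $Y$. The next theorem, whose proof uses the convex hull construction of Balas [3], shows that this disjunction yields nothing new.

**Theorem 4** *The convex hull of $Y$ is described by:*

1. *the conditions $l_i\le u_i$ for $i\in N'$;*
2. *the linearisations of $x_sp\ge0$, $(1-x_s)p\ge0$, $x_tp\ge0$ and $(1-x_t)p\ge0$;*
3. *the ordinary, mixed and reverse inequalities for $p$ and the pair $\{s,t\}$.*

**Proof.** All of these conditions are valid. Conversely, take a point that satisfies them.

Condition 2 says precisely that $\max\{A_{10},A_{01}\}\le\min\{A_{11},A_{00}\}$. By condition 3 and (9), the interval between these two numbers meets $[\zeta^-,\zeta^+]$. By condition 1, we can therefore choose $z_i\in[l_i,u_i]$ so that $\zeta=\sum_{i\in N'}\alpha_iz_i$ satisfies (8). Define

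$$(\pi^{11},\pi^{10},\pi^{01},\pi^{00})=(y_{st},\ x_s-y_{st},\ x_t-y_{st},\ 1-x_s-x_t+y_{st}),$$

$$(\xi_i^{11},\xi_i^{10},\xi_i^{01},\xi_i^{00})=(z_i,\ y_{is}-z_i,\ y_{it}-z_i,\ x_i-y_{is}-y_{it}+z_i).$$

The bounds on $z_i$ say that $0\le\xi_i^{ab}\le\pi^{ab}$ for all $a,b\in\{0,1\}$. The inequalities (8) say that

$$\sum_{i\in N'}\alpha_i\xi_i^{ab}\le(\beta-a\alpha_s-b\alpha_t)\,\pi^{ab}.$$

So, whenever $\pi^{ab}>0$, setting $x_s=a$, $x_t=b$ and $x_i=\xi_i^{ab}/\pi^{ab}$ gives a point of $Y$. The convex combination of these points with weights $\pi^{ab}$ is the given point. □

Expanded, condition 1 consists of the first-level products of variable bounds and the triangle inequalities of Padberg [16]. Hence, at points satisfying the first-level RLT and triangle inequalities, Theorem 3 finds a violated inequality whenever a strengthened $(s,t)$ inequality is violated. We make no such claim at other points.

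## 6 Concluding Remarks

We have shown that combining products before weakening them gives a stronger family of cuts that is also asymptotically cheaper to separate, at consistent points and to any prescribed accuracy. For $m=\Theta(n)$, the saving in the exponent grows linearly with $k$. Our bounds count real arithmetic operations and rely on fast matrix multiplication. We have not analysed bit complexity or practical performance.

Two questions remain. One is whether a most violated *basic* cut can be found exactly with a saving that grows linearly with $k$, since the saving in Theorem 2 is much smaller. The other is whether some family containing the basic cuts can be separated in $(n+m)^{k+O(1)}$ time. Work on Kronecker product regression, such as [11], may be relevant to the latter.
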